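\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\title{Degeneracy Replaces Degree in\\ Gaussian Graphical Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without a bound on the condition number, the known guarantees for recovering a general Gaussian graphical model are governed by its maximum degree $d$. For $p$ variables and minimum edge strength $\kappa$, they require $O(d\kappa^{-2}\log p)$ samples and time $p^{O(d)}$, so a single hub sets the cost of the whole graph. We show that both the coefficient of $\log p$ and the exponent of $p$ are controlled by the degeneracy $k$, which can be as small as order $\kappa^2d$. Every $k$-degenerate model can be recovered from
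$O\bigl((\kappa^{-2}+k/\log(2+k\kappa^2))\log p+d\bigr)$
samples. The coefficient of $\log p$ is optimal up to constants when $k\kappa^2\le1$ or $k\kappa^2\ge k^{\epsilon}$, and up to a factor $\log k/\log\log k$ in between. We also prove that the additive dependence on $d$ cannot be removed entirely. The upper bound follows from a theorem for arbitrary graph classes. Its proof constructs a Kraft-admissible code for competing neighborhoods by a shattering argument that never estimates the conditional variance of a hub. Finally, we give an algorithm that uses $O(k\kappa^{-6}\log p)$ samples and $O(p^{k+5})$ operations on the sample covariance matrix. In particular, planar and bounded-treewidth models can be learned in polynomial time, however ill-conditioned they are.
\end{abstract}

\section{Introduction}

Gaussian graphical models are a standard way to describe conditional dependence among many variables. The networks to which they are applied often contain both nearly collinear variables and hubs. Existing theory handles arbitrary collinearity only at a cost that grows with the degree of the largest hub.

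\subsection{Three questions about the degree}

Let $X\sim N(0,\Theta^{-1})$ in $\R^p$. The graph $G(\Theta)$ joins $i\ne j$ when $\Theta_{ij}\neq0$. For $0<\kappa\le1$, the model is \emph{$\kappa$-separated} if $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge. We make no assumption on the eigenvalues or the diagonal of $\Theta$ beyond positive definiteness. The task is to recover $G(\Theta)$ from $n$ independent samples.

\begin{enumerate}
\item For maximum degree $d$, \citet{misra} showed that $O(d\kappa^{-2}\log p)$ samples suffice, and \citet{wang} showed that $\Omega(\kappa^{-2}\log p)$ are necessary. Is the product of $d$ and $\kappa^{-2}$ needed?
\item If the graph has hubs but no dense subgraph, does the degree have to multiply $\log p$ at all?
\item The known algorithms for general models search over all neighborhoods, in time $p^{O(d)}$. Does the degree have to appear in this exponent for such graphs?
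\end{enumerate}

The first question was left open by \citet{kelner}, who answered it for attractive models. The same gap is noted by \citet{dky}.

The second question asks for more than any bound in terms of degree can give. The class of all graphs of degree $d$ contains cliques, and locating a clique takes order $d\log p/\log d$ samples. To do better, one has to determine a hub's neighborhood with too few samples to run a sparse regression for that hub. It is natural to learn each edge from its endpoint of lower degree, but two difficulties arise. Hubs may be adjacent to each other. Moreover, the strength of an edge is measured relative to the conditional variances of both endpoints, and the conditional variance of a hub is not available until its neighborhood is known.

The third question is an instance of the main question of \citet{kelner}, who ask which natural ill-conditioned models can be learned much faster than by exhaustive search.

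\subsection{A local description length and main results}

Let $\G$ be a class of graphs on $[p]=\{1,\dots,p\}$, and let $N_G(i)$ be the neighborhood of $i$ in $G$. A \emph{comparison scheme} for $\G$ assigns to each vertex $i$ a reflexive and symmetric relation $\sim_i$ on $\{N_G(i):G\in\G\}$. We require that any two distinct $G,G'\in\G$ have a vertex $i$ with
\[
N_G(i)\ne N_{G'}(i)\qquad\text{and}\qquad N_G(i)\sim_i N_{G'}(i).
\]
The \emph{local description length} of the class is
\[
H(\G):=\min_{\text{schemes}}\ \max_{i,S}\ \log\bigl|\{S':S'\sim_iS\}\bigr|.
\]
It is the cost of describing one neighborhood given the other, at a favorable vertex where two graphs disagree.

Our first result is that
\[
n\gtrsim \kappa^{-2}\log p+H(\G)+d
\]
samples suffice for every class of maximum degree $d$. This answers the first question in the negative.

Second, recall that a graph is \emph{$k$-degenerate} if each of its subgraphs has a vertex of degree at most $k$. Forests are $1$-degenerate, planar graphs are $5$-degenerate, and graphs of treewidth $k$ are $k$-degenerate. For this class $H(\G)=O(k\log p)$, whatever the degrees are. The degree therefore enters only additively, and we give lower bounds showing that the resulting coefficient of $\log p$ is optimal outside a narrow range of parameters.

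Third, we give a search strategy whose running time has exponent $k+5$, at the price of a sample size with a larger power of $1/\kappa$.

\subsection{An illustration with two hubs}

Take order $\kappa^{-2}$ disjoint cliques of size $k-1$, and join all their vertices to two hubs, which may also be adjacent. This graph is $k$-degenerate and has degree $d\asymp k\kappa^{-2}$. It carries $\kappa$-separated models, as shown in Appendix~\ref{app:lower}. Table~\ref{tab} compares the guarantees for its class when $k=\kappa^{-2}$.

\begin{table}[h]
\centering
\caption{Orders of magnitude for $k=\kappa^{-2}$, $d\asymp k^2$ and $p\ge d^2$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Result & Samples & Time\\
\midrule
\citet{misra}, \citet{kelner} & $k^3\log p$ & $p^{O(k^2)}$\\
Any guarantee for all graphs of degree $d$ & at least $k^2\log p/\log k$ & \\
Corollary~\ref{cor:deg} & $k\log p+k^2$ & not efficient\\
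Theorem~\ref{thm:lower} & at least $k\log p+k^{3/2}$ & \\
Theorem~\ref{thm:alg} & $k^4\log p$ & $p^{k+5}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related literature}

The closest work is that of \citet{misra}, who showed that no condition number bound is needed. Their estimator tests a candidate neighborhood by regressing on its union with a competitor, and we use the same regressions. It also estimates every $\Theta_{jj}$ by sparse regression and requires all these regressions to be equally accurate. We do neither. \citet{kelner} obtained the same sample bound in time $O(p^{d+1})$, the optimal bound $O(\kappa^{-2}\log p)$ for attractive models, and polynomial-time algorithms for attractive and walk-summable models. These classes restrict the edge weights, whereas ours restricts only the graph. \citet{shen} and \citet{tiru} study recovery from a Glauber trajectory, which is a different observation model.

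Union bounds weighted by code lengths are classical \citep{barron}. \citet{zly} use them to prove exact selection in regression with correlated designs, provided that the separation of each competitor dominates a prescribed complexity. Our proof also compares separation with code length. Here the code is defined from the separation, and the work lies in proving Kraft's inequality. \citet{gao} obtain an additive sample bound for variable selection under a lower bound on the smallest eigenvalue of the design covariance. Our counting lemma adapts the random-sign proof of the margin bound on fat-shattering dimension \citep{bst} to a setting where each pattern has its own inner product and its own margins.

Learning the edges of a hub from their low-degree endpoints was proposed for Ising models by \citet{tandon}. Degeneracy also appears in estimation with a known graph, where $k+1$ samples ensure that the Gaussian maximum likelihood estimator exists \citep{gross}. We know of no earlier bound in terms of degeneracy for recovering an unknown graph without conditioning assumptions.

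\subsection{Notation and organization}

Throughout, $p\ge2$, $1\le k,d\le p$ and $0<\delta\le1/4$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. Let $\widehat\Sigma=n^{-1}\sum_tX^{(t)}X^{(t)\top}$, and put
\[
\langle v,w\rangle_\Theta=v^\top\Theta^{-1}w,\qquad \langle v,w\rangle_n=v^\top\widehat\Sigma w,
\]
with norms $\|\cdot\|_\Theta$ and $\|\cdot\|_n$. The vector $u_j(\Theta)=\Theta e_j/\sqrt{\Theta_{jj}}$ has unit $\Theta$-norm, and
\begin{equation}\label{eq:dual}
\langle u_j(\Theta),v\rangle_\Theta=v_j/\sqrt{\Theta_{jj}},\qquad\text{so}\qquad |v_j|\le\sqrt{\Theta_{jj}}\,\|v\|_\Theta .
\end{equation}
Let $\Omega(\G,\kappa)$ be the set of $\kappa$-separated $\Theta\succ0$ with $G(\Theta)\in\G$. Let $n^*(\G,\kappa)$ be the least sample size at which some estimator recovers $G(\Theta)$ with probability at least $3/4$ for every $\Theta\in\Omega(\G,\kappa)$. Let $\G_{k,d}$ be the class of $k$-degenerate graphs of maximum degree at most $d$.

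Section~\ref{sec:upper} gives the recovery guarantees, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:alg} the search strategy. Section~\ref{sec:end} states what remains open. All proofs are in Appendix~\ref{app:proofs}, and the standard facts they use are in Appendix~\ref{app:aux}.

\section{Exact graph recovery under arbitrary dependence}\label{sec:upper}

Fix a class $\G$ of maximum degree at most $d$, a scheme attaining $H(\G)$, and a number $\Lambda\ge30$. Given $\Theta\in\Omega(\G,\kappa)$ and a vertex $i$, write $S=N_{G(\Theta)}(i)$. The regression of $X_i$ on the other variables has coefficient vector $\beta=e_i-\Theta e_i/\Theta_{ii}$ and noise level $\sigma=\Theta_{ii}^{-1/2}$. They satisfy
\begin{equation}\label{eq:beta}
\supp\beta=S,\qquad \|e_i-\beta\|_\Theta=\sigma,\qquad |\beta_j|\ge\kappa\sigma\sqrt{\Theta_{jj}}\quad(j\in S).
\end{equation}

\paragraph{A code for competing neighborhoods.}
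Let $\mathcal J=\{S'\setminus S:S'\sim_iS\}$. Call a matrix $\Xi\succ0$ \emph{dominated} if $\|v\|_\Xi\le\Lambda^2\|v\|_\Theta$ whenever $\supp v\subseteq S\cup J$ for some $J\in\mathcal J$. A \emph{witness} for $J\in\mathcal J$ is a pair $(\Xi,v)$ such that
\[
\Xi\text{ is dominated},\qquad \supp v\subseteq S\cup J,\qquad v_j^2\ge\Xi_{jj}\quad(j\in J).
\]
Witnesses exist, since $\Theta$ itself is dominated. Define the integer
\[
D_{\Theta,i}(J):=\min\bigl\{\lfloor16\Lambda^4\|v\|_\Theta^2\rfloor:(\Xi,v)\text{ is a witness for }J\bigr\}.
\]
Thus $J$ has a short code when a competitor could add the neighbors in $J$ while changing the regression function only slightly. The competitor measures edge strength with its own diagonal, which may be far from that of $\Theta$.

\begin{lemma}\label{lem:kraft}
For every $\Theta$ and $i$, we have $D_{\Theta,i}(J)\ge16$ when $J\ne\emptyset$, and
\[
\sum_{J\in\mathcal J}(6p)^{-D_{\Theta,i}(J)}\le2 .
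\]
\end{lemma}

\paragraph{The estimator.}
Let $\widehat\beta_{i,T}\in\R^p$ be the least-squares coefficient vector of $X_i$ on the variables in $T$. Put
\[
s_{T,j}^2=(\widehat\Sigma_{TT}^{-1})_{jj},\qquad \tau^2=2n^{-1}\log(6p/\delta).
\]
Call $\Theta\in\Omega(\G,\kappa)$ \emph{plausible} if the following conditions hold at every vertex $i$.
\begin{itemize}
\item[(P1)] If $S\sim_iS_1\sim_iS_2$ and $\supp v\subseteq\{i\}\cup S_1\cup S_2$, then
$\Lambda^{-1}\|v\|_\Theta\le\|v\|_n\le\Lambda\|v\|_\Theta$.
\item[(P2)] For each $J\in\mathcal J$ and $T=S\cup J$, there are $x,v$ supported on $T$ with
\[
\widehat\beta_{i,T}-\beta=x+v,\qquad |x_j|\le\tau\sigma s_{T,j}\quad(j\in T),\qquad \|v\|_n\le\tau\sigma\sqrt{1+D_{\Theta,i}(J)} .
\]
\end{itemize}
Condition (P1) makes the matrices $\widehat\Sigma_{TT}$ in (P2) invertible. The estimator $\widehat G$ is the graph of any plausible model, or the empty graph if there is none.

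\subsection{Recovery in a general graph class}

\begin{theorem}\label{thm:main}
Let $\G$ have maximum degree at most $d$, let $K\ge2$, and take $\Lambda=30K^{1/10}$. If
\[
n\ge C\Bigl(\frac{K\log(p/\delta)}{\kappa^2}+\frac{H(\G)}{\log K}+d\Bigr),
\]
then $\Pr\{\widehat G=G(\Theta)\}\ge1-\delta$ for every $\Theta\in\Omega(\G,\kappa)$.
\end{theorem}

\begin{remark}
Only the first term depends on $\kappa$. The other two pay for (P1), which asks for accuracy up to a factor $\Lambda$. The choice $K=2$ gives the additive bound of the introduction. A larger $K$ is useful when the description length dominates.
\end{remark}

\subsection{Recovery of graphs with hubs}

\begin{corollary}\label{cor:deg}
Every model in $\Omega(\G_{k,d},\kappa)$ is recovered with probability at least $1-\delta$ if
\begin{equation}\label{eq:deg}
n\ge C\Bigl\{\Bigl(\frac1{\kappa^2}+\frac{k}{\log(2+k\kappa^2)}\Bigr)\log\frac p\delta+d\Bigr\}.
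\end{equation}
No degree assumption is needed, because every $\kappa$-separated model on a $k$-degenerate graph has maximum degree at most $k/\kappa^2$.
\end{corollary}

A graph of maximum degree $d$ is $d$-degenerate, so $O((\kappa^{-2}+d)\log p)$ samples always suffice. A graph with $m$ edges has degeneracy at most $\sqrt{2m}$, so such graphs need only $O((\kappa^{-2}+\sqrt m)\log p+d)$ samples.

\begin{remark}
The model classes grow with $k$, $d$ and $1/\kappa$. Fix $K=2$, and give each of these three parameters the largest value for which its term in Theorem~\ref{thm:main} is at most $n/(3C)$. The resulting estimator depends only on $(n,p,\delta)$. It recovers every model whose own parameters satisfy $n\gtrsim\kappa^{-2}\log(p/\delta)+k\log p+d$.
\end{remark}

\subsection{Recovery of changes to a known graph}

The graph itself may have dense subgraphs, provided that its difference from a known graph does not. No information about the edge weights of the known graph is used.

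\begin{corollary}\label{cor:change}
Fix a graph $G_0$. Let $\G$ consist of the graphs $G$ of maximum degree at most $d$ whose symmetric difference $G\triangle G_0$ is $k$-degenerate. Then \eqref{eq:deg} suffices for recovery over $\Omega(\G,\kappa)$ with probability at least $1-\delta$.
\end{corollary}

\section{Minimax lower bounds}\label{sec:lower}

The first two terms of the next bound come from single edges and cliques, as in \citet{wang}. The third comes from an edge between two hubs.

\begin{theorem}\label{thm:lower}
If $\kappa\le1/8$, $3\le k\le d\le k/\kappa^2$ and $p\ge d^2$, then
\[
n^*(\G_{k,d},\kappa)\ge c\Bigl\{\Bigl(\frac1{\kappa^2}+\frac k{\log k}\Bigr)\log p+\frac{\sqrt d}{\kappa}\Bigr\}.
\]
\end{theorem}

The coefficients of $\log p$ here and in \eqref{eq:deg} have the same order if $k\kappa^2\le1$, or if $k\kappa^2\ge k^\epsilon$ for a fixed $\epsilon>0$. In general their ratio is $O(\log k/\log\log k)$. The term $d$ in \eqref{eq:deg} is absorbed by the others if $\log p\ge k$ or $d\lesssim k$. Hence, under the assumptions of Theorem~\ref{thm:lower}, one condition from each of these two pairs gives
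\[
n^*(\G_{k,d},\kappa)\asymp\Bigl(\frac1{\kappa^2}+\frac k{\log k}\Bigr)\log p,
\]
with constants depending only on $\epsilon$.

For small $p$, the degree does matter. If $k=\kappa^{-2}$, $d=k^2$ and $p=d^2$, the third term is $k^{3/2}$, while the others have order $k\log k$. For general classes, the whole term $d$ in Theorem~\ref{thm:main} is necessary, even when $H(\G)=\log2$.

\begin{proposition}\label{prop:d}
Let $\G$ consist of the complete graph on $p=d+1\ge3$ vertices and the same graph with one fixed edge removed. If $\kappa\le1/8$, then $n^*(\G,\kappa)\ge d$.
\end{proposition}

\section{A degeneracy-guided search strategy}\label{sec:alg}

The vertices of a $k$-degenerate graph can be ordered so that each has at most $k$ later neighbors. Once the earlier vertices have been learned, a vertex needs a search over only $k$ further variables. However, the order is unknown, and the regression at a hub can look complete when it is not. Such regressions report false edges, and many of them may point to the same vertex. Our strategy tolerates false reports and limits how many can compete with the true ones.

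For $T\subseteq[p]\setminus\{i\}$, let
\[
R_i(T)=\min\{\|x\|_n^2:x_i=1,\ \supp x\subseteq T\cup\{i\}\}
\]
be the empirical residual variance. Set $\eta=\kappa^2/64$ and $m=\lceil10(k+1)/\kappa^2\rceil$.

\paragraph{Algorithm 1.}
Start with empty lists $L_1,\dots,L_p$, and repeat the following round $p$ times.
\begin{enumerate}
\item \emph{Fit.} For each $i$, let $T_i$ minimize $R_i$ over the sets $L_i\cup J$ with $J\subseteq[p]\setminus\{i\}$ and $|J|\le k$. Put
\[
S_i=\{l\in T_i:R_i(T_i\setminus\{l\})>(1+\kappa^2/4)R_i(T_i)\}.
\]
Let $w_i$ be the vector attaining $R_i(S_i)$, divided by its norm $\|\cdot\|_n$.
\item \emph{Screen.} Retain $i$ if $|\langle w_i,w_l\rangle_n|\le6\eta$ for every $l\neq i$ with $i\notin S_l$.
\item \emph{Peel.} Start with $U=\emptyset$. While some retained $i\notin U$ has $|S_i\setminus U|\le k$, add it to $U$.
\item \emph{Update.} For each $j$, replace $L_j$ by the $m$ vertices $l\in U\setminus\{j\}$ with the largest $|(w_l)_j|$, or by all of $U\setminus\{j\}$ if it has fewer than $m$ elements.
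\end{enumerate}
Return the neighborhoods $S_1,\dots,S_p$ of the last round.

\begin{theorem}\label{thm:alg}
Let $\Theta$ be $\kappa$-separated with a $k$-degenerate graph. If $n\ge Ck\kappa^{-6}\log(p/\delta)$, then Algorithm~1 returns all true neighborhoods with probability at least $1-\delta$. Given $\widehat\Sigma$, it uses $O(p^{k+5})$ arithmetic operations.
\end{theorem}

For planar graphs, the degree can have order $\kappa^{-2}$, so exhaustive search over neighborhoods takes time $p^{\Omega(\kappa^{-2})}$. The exponent in Theorem~\ref{thm:alg} is then an absolute constant.

\section{Conclusion and discussion}\label{sec:end}

Hubs need not determine the cost of learning a Gaussian graphical model, even under arbitrary collinearity. The degeneracy and the edge strength control the coefficient of $\log p$ in the sample size, and the degeneracy alone controls the exponent of the running time.

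We leave three gaps. For $1\ll k\kappa^2\le k^{o(1)}$, the coefficient of $\log p$ is determined only up to a factor $\log k/\log\log k$. For degenerate graphs with small $p$, the additive cost of the degree lies between $\sqrt d/\kappa$ and $d$. Finally, our polynomial-time algorithm does not attain the sample size of Corollary~\ref{cor:deg}.

\appendix

\section{Proofs of main results}\label{app:proofs}

We start with a deterministic lemma, which reduces Theorem~\ref{thm:main} to the plausibility of the true model.

\begin{lemma}\label{lem:unique}
If $\tau\le\kappa/(32\Lambda^5)$, then all plausible models have the same graph.
\end{lemma}

\begin{proof}
Suppose that $\Theta$ and $\Theta'$ are plausible and have different graphs. Choose a vertex $i$ whose two neighborhoods satisfy $S\ne S'$ and $S\sim_iS'$. Primes denote quantities of $\Theta'$. Put
\[
T=S\cup S',\quad J=S'\setminus S,\quad J'=S\setminus S',\quad D^*=\max\{D_{\Theta,i}(J),D_{\Theta',i}(J')\}.
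\]
One of $J,J'$ is nonempty, so $D^*\ge16$ by Lemma~\ref{lem:kraft}.

\emph{Comparison of norms.}
Let $S''\sim_iS$. The chains $S\sim_iS\sim_iS''$ and $S'\sim_iS\sim_iS''$ show that (P1) applies, for both models, to every $y$ supported on $\{i\}\cup S\cup S''$. For such $y$,
\begin{equation}\label{eq:compare}
\Lambda^{-2}\|y\|_\Theta\le\|y\|_{\Theta'}\le\Lambda^2\|y\|_\Theta .
\end{equation}
In particular, $\Theta'$ is dominated in the definition of $D_{\Theta,i}$. Taking $S''=S'$ and using \eqref{eq:dual} and \eqref{eq:beta}, we get
\[
\sigma\le\|e_i-\beta'\|_\Theta\le\Lambda^2\sigma',\qquad\text{so}\qquad\sigma+\sigma'\le2\Lambda^2\sigma'.
\]
By \eqref{eq:dual} and (P1) for $\Theta'$, we also have, for $j\in T$,
\[
s_{T,j}=\max\{|y_j|:\supp y\subseteq T,\ \|y\|_n\le1\}\le\Lambda\sqrt{\Theta'_{jj}} .
\]

\emph{Construction of a witness.}
Condition (P2) applies to the same vector $\widehat\beta_{i,T}$ under both models. Subtracting the two decompositions gives $\beta'-\beta=x+v$, where $x,v$ are supported on $T$ and
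\[
|x_j|\le2\Lambda^3\tau\sigma'\sqrt{\Theta'_{jj}}\le\tfrac12\kappa\sigma'\sqrt{\Theta'_{jj}},
\qquad
\|v\|_\Theta\le\Lambda\|v\|_n\le2\Lambda^3\tau\sigma'\sqrt{1+D^*}.
\]
For $j\in J$, we have $\beta_j=0$ and $|\beta_j'|\ge\kappa\sigma'\sqrt{\Theta'_{jj}}$. Hence $|v_j|\ge\frac12\kappa\sigma'\sqrt{\Theta'_{jj}}$, and $(\Theta',2v/(\kappa\sigma'))$ is a witness for $J$. Therefore
\[
D_{\Theta,i}(J)\le\frac{256\Lambda^{10}\tau^2}{\kappa^2}(1+D^*)\le\frac{1+D^*}4 .
\]
Exchanging the two models gives the same bound for $D_{\Theta',i}(J')$. Thus $D^*\le1/3$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kraft}}

If $(\Xi,v)$ is a witness for $J$ and $j\in J$, then \eqref{eq:dual} gives
\[
1\le|v_j|/\sqrt{\Xi_{jj}}\le\|v\|_\Xi\le\Lambda^2\|v\|_\Theta .
\]
This proves the first claim.

Fix an integer $D\ge0$. For each $J$ with $D_{\Theta,i}(J)\le D$, choose a witness $(\Xi,v)$ with $16\Lambda^4\|v\|_\Theta^2<D+1$, and form the signed set
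\[
\{(j,\operatorname{sign}v_j):j\in J\}\subseteq[p]\times\{-1,1\}.
\]
Different sets $J$ give different signed sets. We show that the family of signed sets has VC dimension at most $D$.

Consider a nonempty shattered set. It is contained in a member of the family, so it has the form $\{(j,a_j):j\in I\}$ with $I\cap S=\emptyset$ and one sign $a_j$ for each $j$. For every $A\subseteq I$, shattering provides one of the chosen witnesses $(\Xi^A,v^A)$ with
\begin{equation}\label{eq:shatter}
a_jv^A_j\ge\sqrt{\Xi^A_{jj}}\quad(j\in A),\qquad a_jv^A_j\le0\quad(j\in I\setminus A).
\end{equation}
The second inequality holds because a coordinate $j\notin S$ of a witness is either zero or recorded, with its sign, in the signed set. Let $\rho=\max_A\|v^A\|_\Theta$.

Let $A$ and $B$ be independent uniformly random subsets of $I$. Put $\varepsilon_j=1$ for $j\in A$ and $\varepsilon_j=-1$ otherwise. We evaluate the vector $v^A$ in the inner product of $\Xi^B$. By \eqref{eq:shatter}, \eqref{eq:dual} and the domination of $\Xi^B$,
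\[
\sum_{j\in A\cap B}\sqrt{\frac{\Xi^A_{jj}}{\Xi^B_{jj}}}
\le\Bigl\langle v^A,\sum_{j\in I}\varepsilon_ja_ju_j(\Xi^B)\Bigr\rangle_{\Xi^B}
\le\Lambda^2\rho\,\Bigl\|\sum_{j\in I}\varepsilon_ja_ju_j(\Xi^B)\Bigr\|_{\Xi^B}.
\]
Given $B$, the last sum consists of unit vectors with independent random signs. The right side therefore has expectation at most $\Lambda^2\rho\sqrt{|I|}$. On the left, exchanging $A$ and $B$ preserves the distribution and inverts each ratio. Since $x+x^{-1}\ge2$, the left side has expectation at least $\E|A\cap B|=|I|/4$. It follows that $|I|\le16\Lambda^4\rho^2<D+1$.

By Lemma~\ref{lem:aux}(c), at most $(2p+1)^D\le(3p)^D$ sets $J$ have $D_{\Theta,i}(J)\le D$. Consequently,
\[
\sum_{J\in\mathcal J}(6p)^{-D_{\Theta,i}(J)}\le\sum_{D\ge0}(3p)^D(6p)^{-D}=2. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

Write $H=H(\G)$. For $C$ large enough, the assumed sample size gives
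\[
n\ge2(2d+1),\qquad \tfrac n4\log\Lambda\ge2H+\log(4p/\delta),\qquad \tau\le\kappa/(32\Lambda^5).
\]
By Lemma~\ref{lem:unique}, $\widehat G$ is well defined. It is measurable because, once the integer code values are fixed, plausibility is a semialgebraic condition. It remains to show that the true model $\Theta$ is plausible with probability at least $1-\delta$.

\emph{Condition} (P1).
The condition concerns at most $pe^{2H}$ coordinate sets, each of size at most $2d+1$. On each set, the whitened data matrix is standard Gaussian, and we need its singular values to lie in $[\sqrt n/\Lambda,\Lambda\sqrt n]$. Adding independent columns can only widen the range of the singular values, so we may assume that there are exactly $2d+1$ columns. By Lemma~\ref{lem:aux}(a) and $\Lambda\ge30>4e^2$, the failure probability for one set is at most
\[
(2e/\Lambda)^{n/2}+e^{-n(\Lambda-2)^2/2}\le2\Lambda^{-n/4}.
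\]
The total failure probability is at most $2pe^{2H}\Lambda^{-n/4}\le\delta/2$.

\emph{Condition} (P2).
Fix $i$ and $J$, and let $T=S\cup J$, which we may assume is nonempty. Condition on the observations of all variables other than $X_i$. Since $T\supseteq S$,
\[
\widehat\beta_{i,T}-\beta=\sigma n^{-1/2}\widehat\Sigma_{TT}^{-1/2}g,\qquad g\sim N(0,I_{|T|}).
\]
Each coordinate $(\widehat\Sigma_{TT}^{-1/2}g)_j/s_{T,j}$ is standard normal. Hence the closed set
\[
\mathcal A=\bigl\{z:|(\widehat\Sigma_{TT}^{-1/2}z)_j|\le s_{T,j}\sqrt{2\log(4p)}\ \text{ for all }j\in T\bigr\}
\]
has Gaussian measure at least $1/2$. Write $D=D_{\Theta,i}(J)$, which is not random. By Lemma~\ref{lem:aux}(b), $g$ lies within distance $\sqrt{2(1+D)\log(6p/\delta)}$ of some $z\in\mathcal A$, except with probability
\[
(\delta/(6p))^{1+D}\le\frac{\delta}{6p}(6p)^{-D}.
\]
The decomposition $g=z+(g-z)$ then gives the vectors $x$ and $v$ required by (P2). Summing over $J$ with Lemma~\ref{lem:kraft}, and then over $i$, bounds the failure probability by $\delta/3$. \qed

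\subsection{Proofs of Corollaries~\ref{cor:deg} and~\ref{cor:change}}

The class $\G_{k,d}$ is the class of Corollary~\ref{cor:change} with $G_0$ empty, so we treat both together. Let $G\ne G'$ be in the class, and let $W$ be the set of non-isolated vertices of $G\triangle G'$. This graph is contained in the union of the $k$-degenerate graphs $G\triangle G_0$ and $G'\triangle G_0$, so it has at most $2k|W|$ edges. Some $i\in W$ therefore has
\[
1\le|N_G(i)\triangle N_{G'}(i)|\le4k.
\]
Thus the relation $|S\triangle S'|\le4k$ is a comparison scheme, and $H(\G)\le4k\log p$.

Put $x=k\kappa^2$ and $K=2+\sqrt x$. Then
\[
\log K\ge\tfrac12\log(2+x),\qquad K\kappa^{-2}\lesssim\kappa^{-2}+k/\log(2+x).
\]
Theorem~\ref{thm:main} now gives \eqref{eq:deg}.

For the degree bound, color a $k$-degenerate graph properly with $k+1$ colors. The neighbors of $i$ use at most $k$ of them. Within one color class, the vectors $u_j(\Theta)$ are orthonormal by \eqref{eq:dual}. Each neighbor $j$ has $|\langle u_i(\Theta),u_j(\Theta)\rangle_\Theta|\ge\kappa$. By Bessel's inequality, each color class contains at most $\kappa^{-2}$ neighbors of $i$. \qed

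\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Suppose that an estimator has error probability at most $1/4$ on the class. In each case below, the variables not mentioned are independent standard normals.

\emph{Case 1: a single edge.}
Take $\Theta=I+\kappa(e_ie_j^\top+e_je_i^\top)$ for $i<j$. Its Kullback--Leibler divergence from $N(0,I)$ is at most $\kappa^2/(1-\kappa^2)\le2\kappa^2$. There are $\binom p2\ge16$ such models, so Lemma~\ref{lem:aux}(d) gives $n\gtrsim\kappa^{-2}\log p$.

\emph{Case 2: a clique.}
Take $\Theta=I+\one_A\one_A^\top$ with $|A|=k$. Every edge has strength $1/2$, and the divergence from $N(0,I)$ is at most $\frac12\log(1+k)$. There are $\binom pk\ge p^{k/2}\ge16$ such models, so $n\gtrsim k\log p/\log k$.

\emph{Case 3: an edge between two hubs.}
We show that $n\gtrsim\min\{d,\sqrt d/\kappa\}$. This is enough, because Case~1 already gives $n\gtrsim\sqrt d/\kappa$ when $d\le\kappa^{-2}$. Put
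\[
q=k-1,\qquad t=\min\Bigl\{\Bigl\lfloor\frac{d-1}{q}\Bigr\rfloor,\Bigl\lfloor\frac1{32\kappa^2}\Bigr\rfloor\Bigr\},\qquad r=t(q-1).
\]
The assumptions give $t\ge d/(64k)$, so $d/192\le r\le d$. We may assume that $r$ exceeds any given absolute constant, since otherwise the claim follows from $n\ge1$.

The model has two hub variables $V\in\R^2$ and blocks $Y_1,\dots,Y_t\in\R^q$. Let $\varepsilon=\kappa^2/4$ and $F=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Let the columns of $O\in\R^{q\times(q-1)}$ be an orthonormal basis of $\one_q^\perp$. For $b\in\{0,\kappa\}$ and a matrix $Z\in\R^{r\times2}$ with blocks $Z_\ell\in\R^{(q-1)\times2}$, define
\[
\Theta_{VV}=I+bF,\qquad \Theta_{Y_\ell Y_\ell}=\one_q\one_q^\top+\varepsilon I,\qquad
\Theta_{Y_\ell V}=-2\kappa\one_q\one_2^\top-\sqrt\varepsilon\,OZ_\ell,
\]
with zeros between different blocks. The Schur complement on the hubs is
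\[
M=I+bF-\gamma\one_2\one_2^\top-Z^\top Z,\qquad \gamma=\frac{4\kappa^2tq}{q+\varepsilon}\le\frac18 .
\]

Draw the rows of $Z$ independently from $N(0,(I/4+bF)/r)$, and let $\Delta=Z^\top Z-\E Z^\top Z$. Then $\E\|\Delta\|_F^2\le C/r$ and $M=M_0-\Delta$, where
\[
M_0=\tfrac34I-\gamma\one_2\one_2^\top\succeq\tfrac12I
\]
does not depend on $b$. The event $\mathcal E=\{\|\Delta\|_F\le1/4\}$ has probability at least $1-C/r$.

On $\mathcal E$, we have $M\succeq I/4$, so $\Theta\succ0$, and $\|Z\|_{\rm op}\le1$. Edges within a block have strength $1/(1+\varepsilon)\ge\kappa$. Edges between a block and a hub have strength at least $(3\kappa/2)/\sqrt{1+\varepsilon}\ge\kappa$. Block vertices have degree $k$, and the two hubs have degree at most $tq+1\le d$. Hence $\Theta\in\Omega(\G_{k,d},\kappa)$, and the hubs are adjacent exactly when $b=\kappa$. Let $P_b$ be the law of the sample when $Z$ is drawn conditionally on $\mathcal E$. The estimator distinguishes the two values of $b$, so $\operatorname{TV}(P_0,P_\kappa)\ge1/2$.

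We now bound this distance from above. Given $Z$, we have $V\sim N(0,M^{-1})$. Given also $V$, the vectors $\sqrt\varepsilon\,O^\top Y_\ell$ stack to a vector $W\sim N(ZV,I_r)$. The remaining coordinates $\one_q^\top Y_\ell$ are conditionally independent of $W$, and their conditional law depends only on $V$. They can be discarded.

Let $Q_b$ be the law of $n$ observations of $(V,W)$ when $Z$ is not conditioned on $\mathcal E$, $V\sim N(0,M_0^{-1})$ is independent of $Z$, and $W\sim N(ZV,I_r)$. Pinsker's inequality and Lemma~\ref{lem:aux}(e) give
\[
\operatorname{TV}(P_b,Q_b)\le\Pr(\mathcal E^c)+2\sqrt n\,\E\bigl[\|\Delta\|_F\mid\mathcal E\bigr]\le C\sqrt{n/r}.
\]
Let $\mathbf V\in\R^{n\times2}$ contain the hub observations. Under $Q_b$ and given $\mathbf V$, the $r$ coordinates of $W$ produce independent vectors in $\R^n$, each with law
\[
N\bigl(0,\ I_n+\mathbf V(I/4+bF)\mathbf V^\top/r\bigr).
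\]
Another application of Lemma~\ref{lem:aux}(e) yields
\[
\operatorname{KL}(Q_\kappa\|Q_0)\le\frac{\kappa^2}{2r}\,\E\|\mathbf V\|_F^4\le\frac{C\kappa^2n^2}{r}.
\]
Therefore $1/2\le C(\sqrt{n/r}+\kappa n/\sqrt r)$, which gives $n\gtrsim\min\{r,\sqrt r/\kappa\}$. Averaging the bounds of the three cases proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:d}}

Let $Y\sim N(0,I_{d-1})$ and $V=aB^\top Y+\xi$, where $a\ge1$ and $B\in[1,2]^{(d-1)\times2}$. The noise $\xi\sim N(0,A^{-1})$ is independent of $Y$, with $A=I+bF$ and $b\in\{0,\kappa\}$ as above. Then
\[
\Theta_{VV}=A,\qquad \Theta_{YV}=-aBA,\qquad \Theta_{YY}=I+a^2BAB^\top .
\]
The entries of $BA$ are at least $1$, and those of $BAB^\top$ lie in $[2,9]$. Every pair other than the two coordinates of $V$ is therefore an edge of strength at least $1/5$. That pair has strength $b$.

Draw $B$ uniformly, and suppose that $n\le d-1$. The data matrix $\mathbf Y\in\R^{n\times(d-1)}$ has rank $n$ almost surely, so $\mathbf YB$ has a density on $\R^{n\times2}$ given $\mathbf Y$. Translation is continuous in $L^1$. Hence, as $a\to\infty$, the law of $(\mathbf Y,\mathbf V/a)$ converges in total variation to that of $(\mathbf Y,\mathbf YB)$, for both values of $b$. No estimator can then have error probability at most $1/4$ under both. \qed

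\subsection{Proof of Theorem~\ref{thm:alg}}

The sets computed by the algorithm do not change when the variables are rescaled, so assume that $\Theta_{jj}=1$ for all $j$. We drop the subscript $\Theta$, and write $u_j=\Theta e_j$ and $N(i)=N_{G(\Theta)}(i)$. Thus $\langle u_j,v\rangle=v_j$.

By Lemma~\ref{lem:aux}(a) and a union bound over coordinate sets, the following holds with probability at least $1-\delta$:
\begin{equation}\label{eq:rip}
|\langle x,y\rangle_n-\langle x,y\rangle|\le\eta\|x\|\|y\|\quad\text{whenever }|\supp x\cup\supp y|\le2(m+k+1).
\end{equation}
This needs $n\gtrsim\eta^{-2}(m+k)\log(p/\delta)$, which is our assumption. We work on this event. In particular, $\|w_l\|\le1.1$ for every $l$ in every round. Call $i$ \emph{ready} in a round if $|N(i)\setminus L_i|\le k$ at the start of that round.

\emph{Step 1: a ready vertex has $S_i=N(i)$ and $\|w_i-u_i\|\le4\eta$.}
Write a vector with $x_i=1$ as $x=u_i+a$. Then $\langle u_i,a\rangle=a_i=0$, so $\|x\|^2=1+\|a\|^2$. If $x_l=0$ for some $l\in N(i)$, then $\|a\|\ge|a_l|\ge\kappa$. For $|T|\le m+k$, \eqref{eq:rip} therefore gives
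\[
R_i(T)\in[1-\eta,1+\eta]\ \text{ if }T\supseteq N(i),\qquad R_i(T)\ge(1-\eta)(1+\kappa^2)\ \text{ otherwise}.
\]
Our choice of $\eta$ ensures that
\[
1+\eta\le(1+\kappa^2/4)(1-\eta),\qquad (1+\kappa^2/4)(1+\eta)<(1-\eta)(1+\kappa^2).
\]
Since $i$ is ready, one of the searched sets contains $N(i)$. Hence $T_i\supseteq N(i)$ and $S_i=N(i)$.

Let $x=u_i+a$ attain $R_i(S_i)$. The normal equations give $\langle x,a\rangle_n=0$, so
\[
(1-\eta)\|a\|^2\le\|a\|_n^2=-\langle u_i,a\rangle_n\le\eta\|a\|.
\]
Thus $\|a\|\le2\eta$. Dividing $x$ by $\|x\|_n$ moves it by at most $\eta\|x\|\le2\eta$.

\emph{Step 2: a ready vertex is retained.}
If $l\ne i$ and $i\notin S_l$, then $\langle u_i,w_l\rangle=(w_l)_i=0$. By Step~1 and \eqref{eq:rip},
\[
|\langle w_i,w_l\rangle_n|\le4.4\eta+1.21\eta\le6\eta.
\]

\emph{Step 3: for each $j$, at most $m$ vertices $l\in U$ have $|(w_l)_j|\ge\kappa/2$.}
This step does not assume that the vertices of $U$ are ready. Order $U$ by time of insertion, and join $l$ to a later vertex $i$ if $i\in S_l$. Each vertex is joined to at most $k$ later ones, so this graph has a proper coloring with $k+1$ colors. If $l$ precedes $i$ and has the same color, then $i\notin S_l$. Since $i$ is retained, \eqref{eq:rip} gives $|\langle w_i,w_l\rangle|\le8\eta=\kappa^2/8$.

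Suppose that $\nu$ vertices of one color have $|(w_l)_j|\ge\kappa/2$, and let $y$ be the sum of $\operatorname{sign}((w_l)_j)\,w_l$ over them. Then
\[
\kappa^2\nu^2/4\le y_j^2\le\|y\|^2\le1.21\nu+\kappa^2\nu^2/8 .
\]
Hence $\nu\le10/\kappa^2$, and summing over the colors proves the claim.

\emph{Step 4: induction over rounds.}
Order the vertices as $v_1,\dots,v_p$ so that each has at most $k$ later neighbors. We claim that $v_1,\dots,v_t$ are ready in round $t$. This is clear for $t=1$.

Suppose that it holds in round $t$. By Steps~1 and~2, these vertices are retained and have their true neighborhoods. Each becomes eligible for $U$ once its predecessors are in $U$, so all of them enter $U$. If $l\in\{v_1,\dots,v_t\}$ is adjacent to $j$, then
\[
|(w_l)_j|\ge|\Theta_{lj}|-\|w_l-u_l\|\ge\kappa-4\eta\ge\kappa/2 .
\]
By Step~3, $l$ belongs to the new list $L_j$. Thus, for $s\le t+1$, the new list of $v_s$ contains all its earlier neighbors, and $v_s$ is ready in round $t+1$. In round $p$ every vertex is ready, so the output is correct.

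There are $p$ rounds, $p$ vertices, and at most $p^k$ searched sets per vertex. Each regression takes $O(p^3)$ operations, and the remaining steps are of no larger order. The total is $O(p^{k+5})$. \qed

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[(a)] Let $Z$ be an $n\times m$ standard Gaussian matrix with $2\le m\le n$, and let $t,x>0$. Each of the events
\[
s_{\max}(Z)>\sqrt n+\sqrt m+t,\qquad s_{\min}(Z)<\sqrt n-\sqrt m-t
\]
has probability at most $e^{-t^2/2}$ \citep{ds}. Moreover,
\[
\Pr\{s_{\min}(Z)\le x\}\le\Bigl(\frac{e\sqrt n\,x}{n-m+1}\Bigr)^{n-m+1}.
\]
This last bound is due to Chen and Dongarra; see \citet[Proposition~A.3]{hmt}.
\item[(b)] If $g$ is a standard Gaussian vector and $\mathcal A$ is closed with $\Pr(g\in\mathcal A)\ge1/2$, then $\Pr\{\operatorname{dist}(g,\mathcal A)>t\}\le e^{-t^2/2}$ for $t>0$ \citep{borell}.
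\item[(c)] A family of subsets of an $m$-element set with VC dimension at most $D$ has at most $\sum_{t\le D}\binom mt\le(m+1)^D$ members \citep{sauer}.
\item[(d)] Suppose that $M\ge16$ distributions each have Kullback--Leibler divergence at most $x$ from a common distribution. If their index can be recovered from $n$ samples with error probability at most $1/4$, then $nx\ge\frac12\log M$.
\item[(e)] Let $A,B\succeq\mu I$, with $\mu>0$, be the covariance matrices, or the precision matrices, of two centered Gaussian laws. Their divergence in either direction is at most $\|A-B\|_F^2/(2\mu^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a)--(c) are the cited results. For (d), Fano's inequality gives $nx\ge\frac34\log M-\log2$. For (e), the two divergences sum to $\frac12\operatorname{tr}\{(A-B)B^{-1}(A-B)A^{-1}\}$, which is at most the stated bound.
\end{proof}

\end{document}
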